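# Learning Average-Reward Constrained MDPs without Cancellations: A Linear Relaxation of the Bias Span

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward Markov Decision Processes (MDPs) with $S$ states, $A$ actions and any number of cost constraints. We first show that the non-convex requirement of small bias spans has a polynomial-size linear relaxation. It loses a factor $S$ in the span, but only a constant in the concentration inequality that a span bound provides. Improving the factor to $S^{1-\eta}$ with stationary policies is NP-hard.

Adding the relaxation to the optimistic linear program gives an efficient learning algorithm that uses $O(SA\log T)$ stationary policies in $T$ steps. Its regret and violation are $\tilde O(\sqrt T)$ even when an adaptive auditor chooses which periods count, so that good periods cannot cancel bad ones. Under strict feasibility the audited violation becomes constant, up to logarithms. Such guarantees are possible exactly when some stationary policy meets all targets from every state. To our knowledge, these are the first cancellation-free guarantees for average-reward constrained MDPs without a mixing assumption.

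## 1 Introduction

In a Constrained Markov Decision Process (CMDP) (Altman, 1999), an agent maximizes reward while keeping several costs below given thresholds. For systems that are never reset, the natural criterion is the long-run average. A learner is then usually judged by two signed sums: its total reward shortfall and its total excess cost.

Signed sums can hide unsafe behavior. Consider three states in which staying yields (reward, cost) equal to $(1,1)$, $(\frac12,\frac12)$ and $(0,0)$, while moving between states yields $(0,1)$. With cost threshold $\frac12$, it is optimal to stay in the middle state. An agent that spends half of its time in each of the other two states also has $O(1)$ regret and violation, although it violates the constraint for $T/2$ consecutive steps.

In episodic CMDPs, optimistic linear programming rules out such cancellations (Efroni et al., 2020). Chen, Jain and Luo (2022) identified why this approach does not transfer to average reward: once constraints are present, nothing bounds the bias span of the chosen policy in the estimated model. For weakly communicating CMDPs they obtained $\tilde O(T^{2/3})$ signed bounds efficiently. They obtained $\tilde O(HS\sqrt{AT})$ by imposing span constraints, where $H$ bounds the spans of the optimal policy, but the resulting program is non-convex.

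Yu, Bae and Lee (2026) recently reached $\tilde O(\sqrt T)$ efficiently for one strictly feasible constraint. They add the accumulated violation to the state, so that later behavior compensates for earlier behavior, and their guarantees are again for signed sums.

This paper removes the obstacle directly, by controlling the bias span with linear inequalities. The contributions are as follows.

- **A linear relaxation of the span (Section 3).** Every policy with span $H$, even one with memory, satisfies a family of *cut inequalities*. Conversely, a full-support solution of them is a stationary policy with span at most $SH$ that concentrates as if its span were $O(H)$. The factor $S$ is essentially optimal. The same inequalities characterize when cancellations can be avoided at all.

- **Learning without cancellations (Section 4).** An algorithm that solves $O(SA\log^2T)$ linear programs in total has audited regret and violation $\tilde O(S\sqrt{H\min\{H,S\}AT}+HS^2A)$. It handles any number of constraints and needs no strict feasibility. Even for signed sums, it matches the inefficient algorithm of Chen et al. and improves on it when $H\gg S$. It also improves the $\tilde O(H^2S^2A\sqrt T/\gamma)$ regret of Yu, Bae and Lee, where $\gamma$ is the feasibility margin.

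- **Constant audited violation (Section 5).** Given a margin $\gamma$, a variant has audited regret $\tilde O(HS\sqrt{AT}/\gamma)$ and audited violation $\tilde O(H^2S^4A/\gamma)$. Chen et al. proved constant violation for signed sums in ergodic MDPs.

**Related Work.** The optimistic linear program for average-reward CMDPs is due to Singh et al. (2020), who obtained $\tilde O(T^{2/3})$ bounds under ergodicity. Later work covers ergodic models (Agarwal et al., 2022), Bayesian regret (Provodin et al., 2024) and linear models (Ghosh et al., 2023; Yu, Baek and Lee, 2026), all with signed sums. For cancellation-free episodic learning, see Efroni et al. (2020) and Müller et al. (2024). Our auditors adapt the selection rules used in calibration and online learning (Dawid, 1982; Blum and Mansour, 2007).

Span constraints originate with Bartlett and Tewari (2009). Fruit et al. (2018) made them tractable for a single reward by truncating value iteration. Gan and Mandal (2026) show that optimizing over stationary policies is NP-hard when constraints are imposed on every subprocess. Our hardness result concerns the factor by which the span may be inflated, and it encodes Hamiltonian cycles as policies, following Filar and Krass (1994).

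For reversible Markov processes, Cheeger-type inequalities are known to imply Gaussian concentration (Guillin et al., 2009; Ma et al., 2015). We borrow the level-set and Cauchy–Schwarz argument from that literature. What we need in addition is a pointwise inequality for non-reversible chains, with a potential whose range does not depend on the stationary distribution.

## 2 Preliminaries

A CMDP has finite state and action spaces $\mathcal S,\mathcal A$, known reward and cost functions $r,c_1,\dots,c_m\in[0,1]^{\mathcal S\times\mathcal A}$, known thresholds $\tau_i\in[0,1]$, and an unknown transition function $P$. The learner starts in an arbitrary state $s_1$. At each step $t\le T$ it chooses $a_t$ and moves to $s_{t+1}\sim P_{s_t,a_t}$. We make no connectivity assumption.

Given a benchmark $J^\star\in[0,1]$, define the *excess functions*
$$d_0=J^\star-r,\qquad d_i=c_i-\tau_i\quad(i\in[m]).$$
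The signed regret is $R_T=\sum_td_0(s_t,a_t)$, and the signed violations are $C_{T,i}=\sum_td_i(s_t,a_t)$.

**Certificates.** A history is any finite sequence $h=(s_1,a_1,\dots,s_t)$, and a policy maps histories to distributions over actions. A policy $\pi$ has an *$H$-certificate for $d$ under $P$* if some function $v$ from histories to $[0,H]$ satisfies
$$\sum_a\pi(a|h)\Big(d(s,a)+\sum_{s'}P_{s,a}(s')\,v(h,a,s')\Big)\le v(h)\tag{1}$$
for every history $h$, where $s$ is the last state of $h$. If $\pi$ is stationary, we may assume that $v$ depends only on $s$, by taking the infimum over histories ending in $s$.

A certificate is a one-sided bias function. The gain $J^{\pi,d}$ and bias $v^{\pi,d}$ of a stationary policy satisfy $J^{\pi,d}+v^{\pi,d}=d^\pi+P^\pi v^{\pi,d}$ (Puterman, 1994, Theorem 8.2.6). So if $J^{\pi,d}\le0$ at every state, a shift of the bias is a certificate with $H=\mathrm{sp}(v^{\pi,d})$.

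**Assumption 1.** The learner knows $H_0,\dots,H_m\ge1$ such that some policy $\pi^\star$ has an $H_i$-certificate for $d_i$, for every $i\in\{0,\dots,m\}$. The learner knows neither $\pi^\star$ nor $J^\star$.

This covers the setting of Chen et al. (2022), where $\pi^\star$ is a stationary optimal policy with constant gains and known bias spans. It also allows benchmarks with memory.

**Audits.** Let $\mathcal F_t$ contain everything that happens before $a_t$ is drawn, including $s_t$. An *auditor* is a sequence $z_t\in\{0,1\}$ with $z_t$ measurable with respect to $\mathcal F_t$. An *audit* is a maximal run of ones, and $M(z)$ is the number of audits. For a fee $\kappa$ per audit, define
$$\mathrm{Aud}_T(d,\kappa)=\sup_z\ \mathbb E\Big[\sum_{t=1}^Tz_t\,d(s_t,a_t)-\kappa M(z)\Big].$$
This is the *audited regret* when $d=d_0$, and an *audited violation* when $d=d_i$ with $i\ge1$.

In an episodic problem, auditing whole episodes at no fee gives the expected sum of the positive parts of the policies' excesses, which is the usual cancellation-free measure. In a continuing problem a fee is needed, since even $\pi^\star$ may visit states with positive excess. Summing (1) over each audit shows that $\pi^\star$ has $\mathrm{Aud}_T(d_i,H_i)=0$. All fees in this paper are independent of $T$.

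**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\mathrm{sp}(v)=\max v-\min v$. For stationary $\pi$, $d^\pi$ and $P^\pi$ are the averages of $d$ and $P$ over $a\sim\pi(\cdot|s)$. We assume $T\ge2$ and a failure probability $\delta\le1/2$. The notation $\tilde O$ hides logarithms of $S,A,T$ and $1/\delta$.

The following fact is immediate from (1).

**Fact 1.** Suppose $\frac12\|P_{s,a}-P'_{s,a}\|_1\le\beta(s,a)$ for all $(s,a)$. Then an $H$-certificate for $d$ under $P$ is an $H$-certificate for $d-H\beta$ under $P'$.

## 3 Results for Span-Constrained Planning

Inequality (1) is bilinear in $\pi$ and $v$. This section replaces it by linear inequalities.

### 3.1 The Relaxation

An *occupancy measure* is a distribution $\mu$ on $\mathcal S\times\mathcal A\times\mathcal S$ whose first and last coordinates have the same marginal $\mu(s)$. It is *consistent* with a transition function $P'$ if $\mu(s,a,s')=\mu(s,a)P'_{s,a}(s')$.

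Let $Q(s,s')=\sum_a\mu(s,a,s')$, and extend $Q$ additively to pairs of sets. Equality of the marginals gives $Q(U,U^c)=Q(U^c,U)$. Where $\mu(s)>0$, define
$$\pi_\mu(a|s)=\frac{\mu(s,a)}{\mu(s)},\qquad P^\mu(s,s')=\frac{Q(s,s')}{\mu(s)}.$$

Consider an auditor who watches exactly while the state is in $U$. She starts new audits at rate $Q(U^c,U)$. Requiring that no such auditor profits at fee $H$ gives the *cut inequalities*
$$\sum_{s\in U}\sum_a\mu(s,a)d(s,a)\le H\,Q(U,U^c)\qquad\text{for all }U\subseteq\mathcal S.\tag{2}$$
The case $U=\mathcal S$ is the usual constraint $\langle\mu,d\rangle\le0$.

To impose (2) with polynomially many constraints, say that $\mu$ satisfies $\mathrm{Flow}(d,H)$ if there are numbers $y(s,s')$ such that, for all $s,s'$,
$$0\le y(s,s')\le HQ(s,s'),\qquad \sum_a\mu(s,a)d(s,a)+\sum_{s''}y(s,s'')\le\sum_{s''}y(s'',s).\tag{3}$$
These constraints are linear in $(\mu,y)$. Summing the second over $s\in U$ gives (2).

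**Lemma 1.** Suppose one policy has an $H_i$-certificate for $g_i$ under $P'$, for each of finitely many functions $g_i$. Then some occupancy measure consistent with $P'$ satisfies $\mathrm{Flow}(g_i,H_i)$ for all $i$.

*Proof.* Run the policy under $P'$. Let $h_t$ be its histories and $v_i$ its certificates. Let $\mu_n$ be the average law of $(s_t,a_t,s_{t+1})$ over $t\le n$, and set
$$y_{i,n}(s,s')=\frac1n\sum_{t\le n}\mathbb E\big[\mathbb 1\{s_t=s,s_{t+1}=s'\}\,v_i(h_{t+1})\big].$$
The first constraint in (3) holds because $0\le v_i\le H_i$. Multiplying (1) at $h_t$ by $\mathbb 1\{s_t=s\}$ and averaging gives the second, up to an error $H_i/n$. The two state marginals of $\mu_n$ differ by at most $1/n$. Any limit point therefore has the required properties. ∎

### 3.2 Guarantees and Analysis

The main structural result is a converse to Lemma 1.

**Theorem 1.** Let $\mu$ be an occupancy measure with $\mu(s)>0$ for all $s$ that satisfies (2) with $H>0$. Let $f=d^{\pi_\mu}$.

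(a) Some $v:\mathcal S\to[0,(S-1)H]$ satisfies $f+P^\mu v\le v$.

(b) For every $\lambda>0$, some $v:\mathcal S\to[0,(S-1)H]$ satisfies
$$f+\frac1\lambda\ln\big(P^\mu e^{\lambda v}\big)\le v+\lambda\sigma^2\tag{4}$$
with $\sigma^2=3H^2$. If $d\le1$, the same statement also holds with $\sigma^2=SH$.

Part (a) says that a stationary policy that passes the state-based audits at fee $H$ passes all audits at fee $SH$. Applying Hoeffding's lemma to (a) would give (4) only with $\sigma^2$ of order $S^2H^2$. Part (b) keeps this loss out of the leading term of the regret.

The idea is to sort the states by potential. A large gap between two consecutive values would make the states above the gap violate (2).

*Proof.* Fix $\lambda>0$ and put $\rho=3\lambda^2H^2$. Define the monotone operator
$$\Phi w=\max\{1,\ e^{\lambda f-\rho}P^\mu w\}.$$

**Claim.** Suppose $1\le w\le\Phi w$. Let $p\ge1$ be such that $U=\{s:w(s)>p\}$ is nonempty, and let $q=\min_Uw$. Then $U\ne\mathcal S$ and $q<(1+\lambda H)p$.

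To prove the claim, let $u=\max\{w,p\}$. On $U$ we have $u=w>1$, so
$$P^\mu u\ge P^\mu w\ge e^{\rho-\lambda f}u\ge(1+\rho-\lambda f)u.$$
Multiply by $\mu u$ and sum over $U$. With $Z=\sum_U\mu u^2>0$, this gives
$$\sum_U\mu u\,(u-P^\mu u)\le\lambda\sum_U\mu fu^2-\rho Z.\tag{5}$$

*The left side of (5).* Both marginals of $Q$ equal $\mu$, so
$$\sum_{\mathcal S}\mu u(u-P^\mu u)=\mathcal E:=\frac12\sum_{s,s'}Q(s,s')\big(u(s)-u(s')\big)^2.$$
For $s\notin U$ we have $u(s)=p$ and $(P^\mu u)(s)-p\ge(q-p)P^\mu(s,U)$. Hence the left side is at least $\mathcal E+p(q-p)Q(U,U^c)$.

*The right side of (5).* Apply (2) to $U$ and to each set $\{u^2>x\}$:
$$\begin{aligned}\sum_U\mu fu^2&=p^2\sum_U\mu f+\int_{p^2}^\infty\sum_{\{u^2>x\}}\mu f\,dx\\&\le Hp^2Q(U,U^c)+H\sum_{s,s'}Q(s,s')\big(u(s)^2-u(s')^2\big)_+.\end{aligned}$$
A nonzero term in the last sum has $u(s)>u(s')$, and hence $s\in U$. For such a term,
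$$\lambda H\big(u(s)^2-u(s')^2\big)\le2\lambda Hu(s)\big(u(s)-u(s')\big)\le\tfrac12\big(u(s)-u(s')\big)^2+2\lambda^2H^2u(s)^2.$$
So the right side is at most $\lambda Hp^2Q(U,U^c)+\mathcal E-\lambda^2H^2Z$.

Cancelling $\mathcal E$ yields
$$p\,(q-p-\lambda Hp)\,Q(U,U^c)\le-\lambda^2H^2Z<0.$$
This forces $Q(U,U^c)>0$ and $q<(1+\lambda H)p$, which proves the claim.

By the claim, every $w$ with $1\le w\le\Phi w$ has minimum $1$, and its consecutive distinct values have ratio below $e^{\lambda H}$. Thus $w\le e^{\lambda(S-1)H}$.

The iterates $w_n=\Phi^n\mathbf 1$ are nondecreasing, so each satisfies $1\le w_n\le\Phi w_n$. They are therefore bounded and converge to a fixed point $w$. The function $v=\lambda^{-1}\ln w$ has the required range and satisfies (4) with $\sigma^2=3H^2$.

By Jensen's inequality, this $v$ satisfies $f+P^\mu v\le v+3\lambda H^2$. Taking a limit point as $\lambda\to0$ proves (a).

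Finally, suppose $d\le1$. Take $v_0$ from (a) and let $w=1+\lambda v_0$. Then $P^\mu w\le w-\lambda f$, so
$$\lambda f+\ln\frac{P^\mu w}{w}\le\lambda f\Big(1-\frac1w\Big)\le\lambda^2v_0\le\lambda^2SH.$$
Since $0\le\lambda^{-1}\ln w\le v_0$, the function $v=\lambda^{-1}\ln w$ proves the last statement. ∎

### 3.3 Optimality and Necessity

Lemma 1 and Theorem 1 give an approximation algorithm for span-constrained planning, and its ratio is essentially the best possible.

**Theorem 2.**

(a) Given $P$, functions $d_i$, numbers $H_i\ge1$ and $\epsilon\in(0,1)$, solving one linear program does one of the following. It returns a stationary policy with an $SH_i$-certificate for every $d_i-\epsilon$, or it shows that no policy has an $H_i$-certificate for every $d_i$. The program's size is polynomial in the input size and $\log(1/\epsilon)$.

(b) Fix $\eta\in(0,1)$. For deterministic communicating MDPs with two actions and functions $d_i$ taking values in $\{-1,0,1\}$, it is NP-hard to distinguish the following cases:

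- some stationary policy has a $1$-certificate for every $d_i$;
- no stationary policy has an $S^{1-\eta}$-certificate for every $d_i-S^{-4}$.

The cut inequalities also show that Assumption 1 is necessary for avoiding cancellations.

**Theorem 3.** For any finite MDP and functions $d_0,\dots,d_m$, the following are equivalent.

1. There is a finite fee $\kappa$ for which $\max_i\mathrm{Aud}_T(d_i,\kappa)=o(T)$ is achievable from every initial state. The policies used may depend on $P$, $s_1$ and $T$.
2. Some stationary policy has $J^{\pi,d_i}(s)\le0$ for all $s$ and $i$.
3. Some policy has a certificate of finite range for every $d_i$.

Both theorems are proved in Appendix A.

Weak communication does not guarantee a stationary optimal policy, as Yu, Baek and Lee (2026) point out. Deleting the middle state from the example in Section 1 gives such a CMDP. By Theorem 3, no algorithm can then approach the optimal reward without cancellations, even if it knows the model.

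## 4 Results for Learning without Cancellations

### 4.1 The Algorithm

The algorithm is the optimistic linear program of Singh et al. (2020), with each scalar constraint replaced by (3). The reward is treated as one more constraint, whose level is found by binary search.

**Confidence Sets.** The algorithm uses doubling episodes (Jaksch et al., 2010). Let $N_k(s,a)$ count the visits to $(s,a)$ before episode $k$, let $N_k^+=\max\{1,N_k\}$, and let $\bar P_k$ be the empirical transition function. Define
$$\iota=\Big\lceil\ln\frac{2S^2AT}\delta\Big\rceil,\qquad\beta_k(s,a)=\frac{S\iota}{N_k(s,a)+S\iota}.$$

The set $\mathcal P_k$ consists of the transition functions whose rows have the form
$$\tilde P_{s,a}(s')=(1-\beta_k(s,a))P'_{s,a}(s')+\beta_k(s,a)/S,$$
where $P'_{s,a}$ is a distribution satisfying
$$N_k(s,a)\Big(\sqrt{P'_{s,a}(s')}-\sqrt{\bar P_{k,s,a}(s')}\Big)^2\le\iota\quad\text{for all }s'.\tag{6}$$
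The uniform component makes every consistent occupancy measure positive on all states, as Theorem 1 requires.

Each row of $\mathcal P_k$ is described by lower and upper bounds on its entries. Multiplying these bounds by $\mu(s,a)$ makes consistency with some element of $\mathcal P_k$ a linear condition on $\mu$, as in Rosenberg and Mansour (2019).

**Algorithm 1 (Optimistic Linear Programming with Cut Inequalities).** For $k=1,2,\dots$:

1. Find the largest $J_k\in\{0,\frac1T,\dots,1\}$ for which some occupancy measure $\mu_k$, consistent with some $\tilde P_k\in\mathcal P_k$, satisfies
$$\mathrm{Flow}(J_k-r-H_0\beta_k,\ H_0)\quad\text{and}\quad\mathrm{Flow}(c_i-\tau_i-H_i\beta_k,\ H_i)\ \text{ for all }i\in[m].$$
2. Set $\pi_k=\pi_{\mu_k}$. If no level is feasible, let $\pi_k$ be uniform.
3. Follow $\pi_k$ until some pair $(s,a)$ has been played $N_k^+(s,a)$ times in this episode.

**Computation.** There are at most $K:=1+SA(1+\log_2T)$ episodes. Feasibility is monotone in $J_k$, so each episode needs $O(\log T)$ linear programs. Each has $O(S^2(A+m))$ variables and constraints. Rounding the endpoints in (6) outward to multiples of $1/T$ makes the programs rational and affects only constants below.

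### 4.2 Guarantees and Analysis

Let $\Lambda=50S^2A\iota(1+\ln T)$ and $\sigma_i^2=H_i\min\{3H_i,S\}$.

**Theorem 4.** Suppose Assumption 1 holds. Fix $i\in\{0,\dots,m\}$, $n\in[T]$, and an auditor with $\sum_tz_t\le n$. With probability at least $1-4\delta$, Algorithm 1 ensures
$$\sum_{t=1}^Tz_t\,d_i(s_t,a_t)\le4\sigma_i\sqrt{\Lambda n}+5H_i\Lambda+SH_i\,M(z).$$
In particular, with $\delta=1/T$,
$$\mathrm{Aud}_T(d_i,SH_i)=\tilde O\Big(S\sqrt{H_i\min\{H_i,S\}AT}+H_iS^2A\Big).$$

The bound for $d_i$ depends on neither $m$ nor the other spans. Particular auditors recover more familiar guarantees.

- **Signed sums.** Taking $z\equiv1$ bounds $R_T$ and $C_{T,i}$. Since these are also at most $T$, they are always $\tilde O(H_iS\sqrt{AT})$. For fixed $S$, the leading regret term is $\tilde O(\sqrt{H_0AT})$. This matches the lower bound of Jaksch et al. (2010), whose instances have span of the order of their diameter.

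- **All time windows.** Replace $\delta$ by $\delta/((m+1)T^2)$ and take a union bound. Then the excess on every interval $I$ is simultaneously $\tilde O(\sigma_iS\sqrt{A|I|}+H_iS^2A)$.

- **Positive parts of gains.** Suppose all stationary policies have constant gain and bias span at most $B$. Audit exactly the episodes with $J^{\pi_k,d_i}>0$. The Bellman equation gives $\mathbb E\sum_t[J^{\pi_{k(t)},d_i}]_+\le\mathrm{Aud}_T(d_i,SH_i)+(SH_i+B)K$, where $k(t)$ is the episode containing $t$.

**Analysis.** Call episode $k$ *good* if $P'=P$ satisfies (6) at every pair. Let $\xi_k=25S\iota/N_k^+$, and note that $\beta_k\le\xi_k$. We abbreviate $\xi_t=\xi_{k(t)}(s_t,a_t)$, and similarly $\beta_t$. The next lemma is proved in Appendix B.

**Lemma 2.**

(a) With probability at least $1-\delta$, all episodes are good.

(b) In a good episode, every $\tilde P\in\mathcal P_k$ satisfies $\sum_{s'}P_{s,a}(s')^2/\tilde P_{s,a}(s')\le e^{\xi_k(s,a)}$.

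(c) On every trajectory, $\sum_t\xi_t\le\Lambda$.

*Proof of Theorem 4.* Set $z_t=0$ in episodes that are not good. The result is still an auditor, and it is unchanged on the event of Lemma 2(a). Write $H=H_i$, $\sigma=\sigma_i$ and $\lambda=\sqrt{\Lambda/(\sigma^2n)}$.

**Optimism.** In a good episode, $(1-\beta_k)P+\beta_k/S$ belongs to $\mathcal P_k$. By Fact 1, under this transition function $\pi^\star$ has an $H_j$-certificate for $d_j-H_j\beta_k$, for every $j$. Lemma 1 then shows that every level at most $J^\star$ is feasible, so $J_k\ge J^\star-1/T$.

Let $g_k$ be the function in the $i$-th flow constraint of episode $k$, and let $f_k=g_k^{\pi_k}$. We have
$$g_k\le1,\qquad d_i\le g_k+H\beta_k+1/T.\tag{7}$$

**Changing the model.** Theorem 1(b) gives $v_k:\mathcal S\to[0,SH]$ such that
$$X_k(s,s')=\lambda\big(f_k(s)+v_k(s')-v_k(s)\big)-\lambda^2\sigma^2$$
satisfies $\sum_{a,s'}\pi_k(a|s)\tilde P_{k,s,a}(s')e^{X_k(s,s')}\le1$ for all $s$. By Cauchy–Schwarz and Lemma 2(b),
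$$\Big(\sum_{a,s'}\pi_k(a|s)P_{s,a}(s')\,e^{(X_k(s,s')-\xi_k(s,a))/2}\Big)^2\le\sum_{a,s'}\pi_k(a|s)\,e^{-\xi_k(s,a)}\frac{P_{s,a}(s')^2}{\tilde P_{k,s,a}(s')}\le1.$$
Lemma 4(a) in Appendix D and Lemma 2(c) therefore give, with probability at least $1-\delta$,
$$\sum_tz_tX_{k(t)}(s_t,s_{t+1})\le\Lambda+2\iota.$$

**Telescoping.** The audited steps split into at most $M(z)+K$ intervals, each contained in one episode. On each interval the differences of $v_k$ sum to at most $SH$ in absolute value. Hence
$$\sum_tz_tf_{k(t)}(s_t)\le\lambda\sigma^2n+\frac{\Lambda+2\iota}\lambda+SH\big(M(z)+K\big).\tag{8}$$

**Returning to the realized excess.** By Lemma 4(b) and (c), each of the following holds with probability at least $1-\delta$:
$$\sum_t\mathbb E_t\beta_t\le2\Lambda+2\iota,\qquad\sum_tz_t\big(d_i(s_t,a_t)-\mathbb E_td_i(s_t,a_t)\big)\le\frac{\lambda n}8+\frac\iota\lambda.$$
Combine these with (7) and (8). Using $\sigma\ge1$, $3\iota\le\Lambda$ and $SK\le\Lambda$, we obtain
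$$\sum_tz_td_i(s_t,a_t)\le2\lambda\sigma^2n+\frac{2\Lambda}\lambda+5H\Lambda+SH\,M(z).$$
This is the first statement. For the second, take $n=T$. The failure event contributes at most $4\delta T=4$ to the expectation. ∎

## 5 Results for Strictly Feasible CMDPs

In this section, $H$ is a known common upper bound on $H_0,\dots,H_m$ and on the range in the following assumption.

**Assumption 2.** For a known $\gamma\in(0,1]$, some unknown policy $\pi^0$ has an $H$-certificate for $d_i+\gamma$, for every $i\in[m]$.

As Liu et al. (2021) do for episodic problems, we add a penalty to the costs and a larger bonus to the reward. The new difficulty is that the tightened problem needs a benchmark with bounded spans, and its optimal policy need not have them.

Lemma 1 accepts benchmarks with memory, which resolves this. We follow $\pi^\star$ while the penalties accumulate as a debt, and repay the debt with short runs of $\pi^0$. This gives the following lemma, proved in Appendix C.

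**Lemma 3.** For every $b:\mathcal S\times\mathcal A\to[0,\gamma/2]$, some policy has an $(11H/\gamma)$-certificate for $d_0-10b/\gamma$, and a $5H$-certificate for $d_i+b$ for every $i\in[m]$.

**Algorithm 2 (Pessimistic Variant).** Define
$$\bar\sigma^2=75H^2,\qquad\theta=\min\Big\{\frac\gamma{8\bar\sigma^2},\sqrt{\frac\Lambda{\bar\sigma^2T}}\Big\},\qquad b_k=\min\Big\{\frac\gamma2,\ 2\theta\bar\sigma^2+\frac{\xi_k}\theta\Big\}.$$
Run Algorithm 1, using reward $r+10b_k/\gamma$ and costs $c_i+b_k$ in episode $k$. Use span parameter $11H/\gamma$ for the reward and $5H$ for each cost.

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 2 ensures each of the following with probability at least $1-5\delta$:
$$R_T=\tilde O\Big(\frac{HS\sqrt{AT}}\gamma\Big),\qquad C_{T,i}=\tilde O\Big(\frac{H^2S^4A}\gamma\Big).$$
With $\delta=1/T$, the same respective bounds hold for $\mathrm{Aud}_T(d_0,11SH/\gamma)$ and $\mathrm{Aud}_T(d_i,5SH)$.

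In an ergodic MDP one can take $H=O(t_{\rm mix})$ (Wei et al., 2020, Lemma 14), and the hitting time satisfies $t_{\rm hit}\ge S$. Both bounds then improve on Theorem 1 of Chen et al. (2022), and neither depends on $t_{\rm hit}$.

*Proof.* As before, set $z_t=0$ outside good episodes. The optimism argument applies to the policy of Lemma 3 with $b=b_k$. So in good episodes the program is feasible and $J_k\ge J^\star-1/T$.

**Regret.** The proof of Theorem 4 applies with span $11H/\gamma$, except that (7) gains the term $10b_k/\gamma$. Write $b_t=b_{k(t)}(s_t,a_t)$. By Lemma 4(b), with probability at least $1-\delta$ this term adds at most $\frac{20}\gamma(\sum_tb_t+\iota)$.

If $\theta$ equals the second term in its definition, then
$$\sum_tb_t\le2\theta\bar\sigma^2T+\Lambda/\theta=3\bar\sigma\sqrt{\Lambda T}.$$
Otherwise $\gamma T\le8\bar\sigma\sqrt{\Lambda T}$, and $\sum_tb_t\le\gamma T/2\le4\bar\sigma\sqrt{\Lambda T}$.

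The audited sum, net of fees, is thus $O(\frac H\gamma(\sqrt{\Lambda T}+\Lambda))$. It is also at most $T$, so the additive $\Lambda$ can be dropped. This proves both regret bounds.

**Constraint Violation.** Let $B=5SH$. Apply Theorem 1(b) to $d_i+b_k-5H\beta_k$ with $\lambda=\theta$. This gives $v_k:\mathcal S\to[0,B]$ satisfying (4) with $\sigma=\bar\sigma$.

By Jensen's inequality and Lemma 2(b), $\mathrm{KL}(P_{s,a}\|\tilde P_{k,s,a})\le\xi_k(s,a)$. The Donsker–Varadhan and Pinsker inequalities (Appendix D) then give
$$P_{s,a}v_k-\frac1\theta\ln\big(\tilde P_{k,s,a}e^{\theta v_k}\big)\le\min\Big\{\frac{\xi_k}\theta,\ B\sqrt{\xi_k}\Big\}\le b_k-2\theta\bar\sigma^2+\frac{B^2\xi_k}\gamma.$$
The last step uses $B\sqrt{\xi_k}\le\gamma/4+B^2\xi_k/\gamma$ and $2\theta\bar\sigma^2\le\gamma/4$.

Now average over $a\sim\pi_k(\cdot|s)$, and use concavity of the logarithm followed by (4). The terms $b_k$ cancel. With $Y_t=d_i(s_t,a_t)+v_k(s_{t+1})-v_k(s_t)$ and $k=k(t)$, we get
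$$\mathbb E_tY_t\le-\theta\bar\sigma^2+\mathbb E_t\Big[5H\beta_t+\frac{B^2\xi_t}\gamma\Big]\le-\theta\bar\sigma^2+\frac{2B^2}\gamma\mathbb E_t\xi_t.\tag{9}$$

Multiply (9) by $z_t$, sum, take expectations and telescope as in (8). Episodes that are not good contribute at most $\delta T$. Hence
$$\mathrm{Aud}_T(d_i,B)\le BK+2B^2\Lambda/\gamma+\delta T,$$
which is the audited bound.

For the signed bound, audit every step of every good episode. By Lemma 4(b) and (c), with probability at least $1-2\delta$,
$$\sum_t\mathbb E_t\xi_t\le2\Lambda+50S\iota^2,\qquad\sum_tz_t(Y_t-\mathbb E_tY_t)\le(B+1)\sqrt{T\iota/2}\le B\sqrt{T\iota}.$$
When all episodes are good, (9) therefore gives
$$C_{T,i}\le BK+\tilde O(B^2\Lambda/\gamma)+\big(B\sqrt{T\iota}-\theta\bar\sigma^2T\big).$$
If $\theta\bar\sigma^2T=\bar\sigma\sqrt{\Lambda T}$, the last bracket is nonpositive. Otherwise $\theta\bar\sigma^2T=\gamma T/8$, and the bracket is at most $2B^2\iota/\gamma$. ∎

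Two questions remain open. The dependence on $S$ in Theorem 4 does not match the known lower bound. Also, Theorem 2(b) concerns stationary policies and many constraints, so an efficient algorithm with memory might achieve a smaller fee.

## References

- M. Agarwal, Q. Bai, V. Aggarwal. Concave utility reinforcement learning with zero-constraint violations. *TMLR*, 2022.
- E. Altman. *Constrained Markov Decision Processes*. 1999.
- P. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- L. Chen, R. Jain, H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. arXiv:2202.00150, 2022.
- A. P. Dawid. The well-calibrated Bayesian. *JASA*, 1982.
- Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
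- J. Filar, D. Krass. Hamiltonian cycles and Markov chains. *Mathematics of Operations Research*, 1994.
- R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.
- J. Gan, D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
- A. Ghosh, X. Zhou, N. Shroff. Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation. *ICLR*, 2023.
- A. Guillin, C. Léonard, F.-Y. Wang, L. Wu. Transportation-information inequalities for Markov processes (II). arXiv:0902.2101, 2009.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. *NeurIPS*, 2021.
- Y. Ma, R. Wang, L. Wu. Log-Sobolev, isoperimetry and transport inequalities on graphs. arXiv:1505.04552, 2015.
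- A. Müller, P. Alatur, V. Cevher, G. Ramponi, N. He. Truly no-regret learning in constrained MDPs. arXiv:2402.15776, 2024.
- D. Provodin, M. Kaptein, M. Pechenizkiy. Efficient exploration in average-reward constrained reinforcement learning. *ICML*, 2024.
- M. Puterman. *Markov Decision Processes*. 1994.
- A. Rosenberg, Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
- R. Singh, A. Gupta, N. Shroff. Learning in Markov decision processes under constraints. arXiv:2002.12435, 2020.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.
- K. Yu, S. Bae, D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
- K. Yu, B. Baek, D. Lee. Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586, 2026.

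## A Omitted Details for Section 3

### A.1 Proof of Theorem 2(a)

Let $\beta=\epsilon/(S\max_iH_i)$ and $P'=(1-\beta)P+\beta/S$. Search for an occupancy measure $\mu$ consistent with $P'$ that satisfies $\mathrm{Flow}(d_i-H_i\beta,H_i)$ for all $i$.

If none exists, then by Fact 1 and Lemma 1 no policy has all the $H_i$-certificates.

Otherwise $\mu(s)\ge\beta/S>0$ for all $s$. By Theorem 1(a), $\pi_\mu$ has an $(S-1)H_i$-certificate for $d_i-H_i\beta$ under $P'$. By Fact 1, this is a certificate for $d_i-SH_i\beta$ under $P$, and hence for $d_i-\epsilon$. ∎

### A.2 Proof of Theorem 2(b)

We reduce from 3SAT with $N$ variables. A clause is a set of at most three pairs $(j,a)$, each meaning that variable $j$ takes the value $a\in\{0,1\}$. Let $n=\lceil(25N)^{1/\eta}\rceil$.

**The MDP.** Each variable has a gadget with states $\mathsf U_\ell,\mathsf D_\ell$ for $0\le\ell\le n$, and $\mathsf X_\ell^0,\mathsf X_\ell^1$ for $\ell\in[n]$. For $\ell\in[n]$, action $a\in\{0,1\}$ moves
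$$\mathsf U_{\ell-1}\to\mathsf X_\ell^a,\qquad\mathsf D_\ell\to\mathsf X_\ell^{1-a},\qquad\mathsf X_\ell^a\to\mathsf U_\ell,\qquad\mathsf X_\ell^{1-a}\to\mathsf D_{\ell-1}.$$
Both actions move $\mathsf U_n$ to $\mathsf D_n$. Both move $\mathsf D_0$ to the state $\mathsf U_0$ of the cyclically next gadget.

A constant action traverses every state of a gadget exactly once. We have $S=N(4n+2)\ge100$ and $B:=S^{1-\eta}\le6Nn^{1-\eta}<n/4$.

**The functions.** Let $o$ be the state $\mathsf U_0$ of the first gadget, and let $t_j$ be the state $\mathsf U_n$ of gadget $j$. Using indicators of states and of state-action pairs, take:

1. $\mathbb 1_s-\mathbb 1_{s'}$ for all ordered pairs of states;
2. $\mathbb 1_{(s,1)}-\mathbb 1_{(s',1)}$ for all ordered pairs in the same gadget;
3. $\mathbb 1_o-\sum_{(j,a)\in C}\mathbb 1_{(t_j,a)}$ for every clause $C$.

**Satisfiable formulas.** In gadget $j$, always play the value of variable $j$ in a satisfying assignment. This policy follows one cycle through all states. Around the cycle, each function has a nonpositive sum and at most one positive term. Its sum along any path of the policy is therefore at most $1$. The largest partial sum starting from $s$, including the empty sum, is a $1$-certificate.

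**Unsatisfiable formulas.** Let $\epsilon=S^{-4}$. Suppose a stationary $\pi$ has $B$-certificates for all the functions shifted by $-\epsilon$. Let $x$ be any stationary state-action distribution of $\pi$. Averaging (1) shows that every function has mean at most $\epsilon$ under $x$.

The first family gives $|Sx(s)-1|\le S\epsilon$, and so $|\pi(a|s)-Sx(s,a)|\le S\epsilon$. Put $p_j=\pi(1|t_j)$. The second family gives $|\pi(1|s)-p_j|\le3S\epsilon$ throughout gadget $j$. The third gives, for every clause $C$,
$$\sum_{(j,a)\in C}\pi(a|t_j)\ge1-5S\epsilon>3/4.$$

Thus each clause has a literal played with probability above $1/4$. If no $p_j$ lay in $[1/4,3/4]$, rounding the $p_j$ would satisfy the formula. So we can fix a gadget with $p=p_j\in[1/4,3/4]$.

Let $v:\mathcal S\to[0,B]$ be the certificate for $\mathbb 1_{\mathsf U_n}-\mathbb 1_{\mathsf D_0}-\epsilon$ in this gadget. Replace all action probabilities in the gadget by $p$. Then $v$ satisfies (1) for $\mathbb 1_{\mathsf U_n}-\mathbb 1_{\mathsf D_0}$ up to an error $\epsilon'=\epsilon+3S\epsilon B\le S^{-2}$.

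Two consecutive actions differ with probability $q=2p(1-p)\in[3/8,1/2]$. Write $u_\ell=v(\mathsf U_\ell)$ and $w_\ell=v(\mathsf D_\ell)$. One step from $\mathsf U_n$ gives $u_n\ge1+w_n-\epsilon'$. Two steps from $\mathsf U_{\ell-1}$ and from $\mathsf D_\ell$ give
$$u_{\ell-1}\ge(1-q)u_\ell+qw_{\ell-1}-2\epsilon',\qquad w_\ell\ge(1-q)w_{\ell-1}+qu_\ell-2\epsilon'.$$

Adding these yields $u_{\ell-1}-w_{\ell-1}\ge u_\ell-w_\ell-4\epsilon'$. Hence $u_\ell-w_\ell\ge1-S\epsilon'\ge0.99$ for every $\ell$. The second inequality now gives
$$(1-q)(w_\ell-w_{\ell-1})\ge q(u_\ell-w_\ell)-2\epsilon'\ge1/4.$$
Thus $B\ge w_n-w_0\ge n/4$, a contradiction. ∎

The gadget also gives an unconditional limit. For $N=1$, both constant policies have $1$-certificates for $\mathbb 1_{\mathsf U_n}-\mathbb 1_{\mathsf D_0}$. The midpoint of their occupancy measures has $p=1/2$, so its policy needs range at least $n/4=\Omega(S)$. The loss in Theorem 1(a) is therefore unavoidable for any convex relaxation over occupancy measures.

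### A.3 Proof of Theorem 3

Section 2 showed that (2) implies (3) and that (3) implies (1). Assume (1).

For each initial state $s$, let $\mu^s$ be a limit point, as $T\to\infty$, of the expected frequencies of $(s_t,a_t,s_{t+1})$. It is an occupancy measure consistent with $P$.

The auditor $z_t=\mathbb 1\{s_t\in U\}$ starts at most one more audit than there are transitions into $U$. Dividing her profit by $T$ shows that $\mu^s$ satisfies the cut inequalities for every $d_i$, with $H=\kappa$. So does $\mu=\frac1S\sum_s\mu^s$.

Let $W=\{s:\mu(s)>0\}$. Play $\pi_\mu$ on $W$ and uniformly elsewhere. The set $W$ is closed under this policy. It is also reachable from every state $s$, because it contains the support of $\mu^s$. Hence every recurrent class $U$ lies in $W$.

For such a class, $Q(U,U^c)=Q(U^c,U)=0$. So the normalized restriction of $\mu$ to $U$ is its stationary distribution, and the cut inequality for $U$ says that all its gains are nonpositive. The gain from any state is a convex combination of the gains of the recurrent classes, which proves (2). ∎

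## B Omitted Details for Section 4

### Proof of Lemma 2

(a) Let $\hat p$ be the mean of $n$ independent Bernoulli($p$) variables. The Chernoff bound gives $\Pr(n\,\mathrm{kl}(\hat p\|p)>\iota)\le2e^{-\iota}$, and $\mathrm{kl}(\hat p\|p)\ge(\sqrt{\hat p}-\sqrt p)^2$. Take a union bound over $(s,a,s')$ and $n\le T$.

(b) Fix $(s,a)$ and drop it from the notation. If $N_k=0$, then $\tilde P$ is uniform and the sum is at most $S\le e^{\xi_k}$.

Otherwise let $\alpha=\iota/N_k$ and $R(s')=P'(s')+\alpha$, so that $\tilde P=R/(1+S\alpha)$. Both $P$ and $P'$ satisfy (6), so $|\sqrt P-\sqrt{P'}|\le2\sqrt\alpha$ entrywise. Consequently
$$|P-R|\le4\sqrt{P'\alpha}+3\alpha\le5\sqrt{\alpha R}.$$
It follows that
$$\sum_{s'}\frac{P^2}R=\sum_{s'}\Big(2P-R+\frac{(P-R)^2}R\Big)\le1+24S\alpha.$$
Multiplying by $1+S\alpha$ gives at most $e^{25S\alpha}=e^{\xi_k}$.

(c) If the $j$-th visit to a pair occurs in episode $k$, then $j\le2N_k^+$. Each pair therefore contributes at most $25S\iota\sum_{j\le T}2/j\le50S\iota(1+\ln T)$. ∎

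## C Omitted Details for Section 5

### Proof of Lemma 3

Let $v_i^\star$ and $v_i^0$ be the certificates of $\pi^\star$ and $\pi^0$. These policies and certificates are defined on all histories, so we may evaluate them on the full history regardless of who chose the earlier actions.

Let $L=\lceil8H/\gamma\rceil\le9H/\gamma$. The new policy has two modes and starts in normal mode with $x=0$.

- **Normal mode, with debt $x\in[0,H)$.** Play $\pi^\star$ and add $b(s,a)$ to $x$. If now $x\ge H$, enter safe mode with $j=0$.
- **Safe mode, with counter $j<L$.** Play $\pi^0$ and increase $j$ by one. If now $j=L$, enter normal mode with $x=0$.

The mode, debt and counter are functions of the history. Define the certificates as follows.

| Function | Normal mode | Safe mode |
|---|---|---|
| $d_i+b$ | $v_i^\star+3H-x$ | $v_i^0+\min\{j\gamma/2,\,4H\}$ |
| $d_0-10b/\gamma$ | $v_0^\star+10x/\gamma$ | $H+L-j$ |

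The first row lies in $[0,5H]$ and the second in $[0,11H/\gamma]$.

We first check (1) with the next history evaluated by the formula of the current mode. In normal mode, the change in $x$ cancels the term involving $b$ in both rows. In safe mode, $d_i+b\le(d_i+\gamma)-\gamma/2$, while the counter term of the first row grows by at most $\gamma/2$. In the second row, the excess is at most $1$ and the certificate drops by $1$.

It remains to check that a change of mode cannot increase either certificate.

- On entering safe mode, $H\le x\le H+\frac12$. The first row passes from at least $H$ to at most $H$. The second passes from at least $10H/\gamma$ to $H+L\le10H/\gamma$.
- On leaving safe mode, $j=L$. The first row passes from at least $4H$ to at most $4H$. The second passes from $H$ to at most $H$. ∎

## D Concentration Inequalities

**Lemma 4.** Let $Y_t$ be $\mathcal F_{t+1}$-measurable for $t\le T$. Each conclusion below holds with probability at least $1-\delta$.

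(a) If $\mathbb E_te^{Y_t}\le1$, then $\sum_tY_t\le\ln(1/\delta)$.

(b) If $Y_t\in[0,B]$, then $\sum_t\mathbb E_tY_t\le2\sum_tY_t+2B\ln(1/\delta)$.

(c) If, given $\mathcal F_t$, $Y_t$ lies in an interval of length $B$, then for a fixed auditor $z$ and fixed $\lambda>0$,
$$\sum_tz_t(Y_t-\mathbb E_tY_t)\le\frac{\lambda B^2}8\sum_tz_t+\frac{\ln(1/\delta)}\lambda.$$

*Proof.* Part (a) is Markov's inequality applied to $\exp(\sum_tY_t)$. For (b), apply (a) to $(\frac12\mathbb E_tY_t-Y_t)/B$, using $e^{-y}\le1-y/2$ on $[0,1]$. Part (c) follows from (a) and Hoeffding's lemma. ∎

We also use two standard inequalities. For distributions $p,q$ on $\mathcal S$, a function $v:\mathcal S\to[0,B]$ and $\theta>0$, the Donsker–Varadhan inequality states that
$$pv\le\tfrac1\theta\ln(qe^{\theta v})+\tfrac1\theta\mathrm{KL}(p\|q).$$
Pinsker's and Jensen's inequalities give
$$pv\le qv+B\sqrt{\mathrm{KL}(p\|q)/2}\le\tfrac1\theta\ln(qe^{\theta v})+B\sqrt{\mathrm{KL}(p\|q)/2}.$$
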